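\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\caco}{\overline{aco}}
\DeclareMathOperator{\fco}{fco}
\DeclareMathOperator{\cen}{cen}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the nonlinear separation of $C$-antichain-convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines the cones $C$ for which $C$-antichain-convex
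sets obey a separation theorem free of monotonicity assumptions. Let $C$ be a
convex cone in $\R^n$ with nonempty interior and pointed closure. Every compact
connected $C$-antichain-convex set is the zero set of a nonnegative
$C$-antichain-convex function if and only if $C$ is ellipsoidal. For ellipsoidal
cones, the closed hull of a compact connected set depends on that set in a
$1/2$-H\"older way and is approached by iterated mixing at a uniform polynomial
rate. For every other cone, including $\R^n_+$ with $n\geq3$, some compact
connected $C$-antichain-convex set has no small $C$-antichain-convex
neighborhood. In the ellipsoidal case the paper also identifies the points that
cannot be separated from an arbitrary compact set. This gives a formula for the
symmetric rank-one convex hull of every compact set of wells in planar linear
elasticity.
\end{abstract}

\section{Introduction}

A compact convex set can be described from the inside, by the segments it
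contains, and from the outside, by the convex inequalities it satisfies.
Separation theorems say that the two descriptions agree, and duality in
optimization and in mathematical economics rests on this agreement. For any
generalized convexity it is therefore a basic question whether the agreement
survives. This paper answers that question for antichain-convexity.

Given a cone $C$, call two vectors incomparable when their difference is outside
$C\cup-C$. A set is $C$-antichain-convex when it contains the segment between
any two of its incomparable elements. Ceparano and Quartieri introduced the
notion in \cite{CQ1} to extend the Second Welfare Theorem. In \cite{CQ2} they
proved that, for a convex cone containing the origin, each point of the convex
hull of such a set is Pareto dominated by a point of the set, and they deduced
several theorems on separation by hyperplanes. In all of those theorems one of
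the two sets is $C$-upward or $C$-downward, which forces it to be convex
\cite[Theorem 2]{CQ2}, and the other set can be replaced by its convex hull. The
points of the convex hull that lie outside the set are beyond the reach of these
results. To separate them one needs nonlinear functions, and the natural ones
are the $C$-antichain-convex functions, which are convex between incomparable
points.

We show that such a separation is possible for all compact connected
$C$-antichain-convex sets \emph{exactly when $C$ is a cone over an ellipsoid}
(Theorem \ref{MAIN}). There is no intermediate behavior. If $C$ is ellipsoidal,
a minimax formula produces a separating function with two-sided bounds that do
not depend on the dimension (Theorem \ref{SEPF}), and hulls are stable and can
be approximated at a uniform rate (Theorem \ref{QUANT}). If $C$ is not
ellipsoidal, there is a compact connected $C$-antichain-convex set $Y$ and a
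point outside $Y$ that belongs to every $C$-antichain-convex neighborhood of $Y$
(Theorem \ref{BAD}). For the usual Pareto order, then, separation holds with two
goods and fails with three or more. The same dichotomy decides when the
antichain-convexity of sets of maximizers, shown in \cite[Corollary 5]{CQ2}, has
a converse for compact connected sets and continuous functions. For ellipsoidal
cones we also remove the connectedness assumption: a single preliminary
operation accounts for all the additional points that cannot be separated
(Theorem \ref{COMPACT}).

Antichain-convexity is an instance of the directional convexity of Matou\v{s}ek
and Plech\'a\v{c} \cite{MP,Mat}. In that theory the inner and the outer
description usually differ, as the examples of Aumann and Hart \cite{AH} and of
Tartar \cite{Tar} show. For rank-one convexity they can differ even for compact
connected sets \cite{Har}. Sz\'ekelyhidi \cite{Sze} showed that four-point
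configurations decide whether a set of $2\times2$ matrices has a trivial
rank-one convex hull, and Meroni and Rai\c{t}\u{a} \cite{MR} described the hulls
of finite sets of triangular $2\times 2$ matrices. The work closest to ours is
that of Meroni, Monin and Moor \cite{MMM}, who describe directional hulls in the
plane and treat planar connected sets in their Lemma 4.1. Their arguments are
two-dimensional. Our results are of interest in dimension three and higher,
where the shape of the cone starts to matter.

One three-dimensional case has been much studied under another name. Two planar
linear strains are compatible precisely when they are incomparable with respect
to the cone of positive definite matrices, and this cone is ellipsoidal. The
generalized convex hulls of a set of strains, called wells, are known for two
wells \cite{Kohn} and for pairwise incompatible wells \cite{BFJK}. Three wells
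and coplanar wells are studied in \cite{CM1,CM2}, and a formula for the
polyconvex outer bound is given in \cite{BKS}. Corollary \ref{ELAST} describes
the symmetric rank-one convex hull of an arbitrary compact set of wells, with an
error estimate that is independent of their number and position. The symmetric
quasiconvex hull, which contains it, is not determined here.

Sect.~\ref{PRE} collects definitions and elementary facts. Sect.~\ref{EXI}
constructs the separating function and derives the quantitative estimates.
Sect.~\ref{NON} treats non-ellipsoidal cones. Sect.~\ref{SEP} proves the
separation theorems for connected sets and for general compact sets, and
Sect.~\ref{MIN} applies them to convexified minimization problems and to planar
elasticity.

\section{\label{PRE}Preliminary definitions, notation and facts}

\paragraph*{Sets\newline}

\noindent Throughout, $V=\R^n$ with $n\geq2$, and $|\cdot|$ is the Euclidean
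norm. We write $\co$, $\cl$, $\inte$, $\bd$ and $\diam$ for convex hull,
closure, interior, boundary and diameter. The distance from $x$ to a set $A$ is
$d(x,A)$, the Hausdorff distance is $d_H$, and $[x,y]$ is the segment from $x$
to $y$. A \textbf{continuum} is a nonempty compact connected subset of $V$.

\paragraph*{Cones\newline}

\noindent A \textbf{cone} is a set $C\subseteq V$ with $\lambda C\subseteq C$
for all $\lambda>0$. It is \textbf{proper} iff it is convex, has nonempty
interior and satisfies $\cl(C)\cap-\cl(C)=\{0\}$. A proper cone may be open,
closed or neither. Writing $v=(v',v_n)\in\R^{n-1}\times\R$, the
\textbf{Lorentz cone} is
\[
L=\{v\in V:v_n\geq|v'|\}.
\]
A proper cone $C$ is \textbf{ellipsoidal} iff some linear automorphism of $V$
maps $\cl(C)$ onto $L$. Every proper cone in $\R^2$ is ellipsoidal. Given a
proper cone $C$, we say that:

\begin{itemize}
\item $x$ and $y$ are \textbf{incomparable} iff $y-x\notin C\cup-C$;

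\item a vector is \textbf{spacelike} iff it is not in $\cl(C)\cup-\cl(C)$, and
a line or a segment is spacelike iff its direction is;

\item a linear functional $p$ is \textbf{positive} iff $p>0$ on
$\cl(C)\setminus\{0\}$.
\end{itemize}

\noindent Positive functionals exist, and each nonzero vector in the kernel of
one is spacelike. The spacelike vectors form a nonempty open set. If
$a\in\bd(C)\setminus\{0\}$ and $e\in\inte(C)$, then $a-\varepsilon e$ is
spacelike for all small $\varepsilon>0$. So every vector outside
$\inte(C)\cup-\inte(C)$ is a limit of spacelike vectors.

\paragraph*{Antichain-convex sets and functions\newline}

\noindent The first two of the following notions come from \cite{CQ1}.

\begin{itemize}
\item A set is $C$\textbf{-antichain-convex} iff it contains $[x,y]$ whenever it
contains the incomparable points $x$ and $y$.

\item A function $u:V\rightarrow\R$ is $C$\textbf{-antichain-quasiconcave} iff
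$\{u\geq\lambda\}$ is $C$-antichain-convex for every $\lambda\in\R$.

\item A function $f:V\rightarrow\R$ is $C$\textbf{-antichain-convex} iff it is
convex on $[x,y]$ whenever $x$ and $y$ are incomparable.
\end{itemize}

\noindent The sublevel sets of a $C$-antichain-convex function, strict or not,
are $C$-antichain-convex. Lemma \ref{FUN} records two standard facts of
directional convexity.

\begin{lemma}
\label{FUN}Let $C$ be a proper cone.

\begin{enumerate}
\item A function $f:V\rightarrow\R$ is $C$-antichain-convex if and only if it is
convex on every spacelike line. In that case $f$ is continuous.

\item Let $g$ be continuous on $\{|x|<3R\}$ and convex on each spacelike segment
of that ball. Then there is a $C$-antichain-convex $f:V\rightarrow\R$ of at most
linear growth such that $\max\{f,0\}=\max\{g,0\}$ on $\{|x|\leq R\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Necessity is clear. Suppose $f$ is convex on spacelike lines. Then $f$ is
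separately convex with respect to a basis of spacelike vectors, and a finite
separately convex function is locally Lipschitz \cite[Theorem 2.31]{Dac}. By
continuity, $f$ is convex in every direction that is a limit of spacelike ones.

2. Choose $N>0$ with $NR>\max_{|x|=2R}g(x)$. Put $f(x)=\max\{g(x),N(|x|-R)\}$
for $|x|\leq2R$ and $f(x)=N(|x|-R)$ otherwise. The second formula holds in a
neighborhood of the sphere $|x|=2R$. So $f$ is locally convex, and hence convex,
on each spacelike line.
\end{proof}

\paragraph*{Hulls\newline}

\noindent Fix a proper cone $C$ and a nonempty compact set $K$. Put $K^{(0)}=K$,
and let $K^{(k+1)}$ be the union of $K^{(k)}$ and of all segments that join
incomparable elements of $K^{(k)}$. The smallest $C$-antichain-convex set
containing $K$ is
\[
\aco(K)={\textstyle\bigcup_{k\geq0}}K^{(k)},
\]
and $\caco(K)$ denotes its closure. We also put $K_k=\cl(K^{(k)})$. Each $K_k$
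is a compact subset of $\co(K)$, and it is a continuum when $K$ is. As being
spacelike is an open condition,
\begin{equation}
x,y\in K_k\text{ and }y-x\text{ spacelike or zero}\ \Rightarrow\
[x,y]\subseteq K_{k+1}.\label{STEP}
\end{equation}
The \textbf{functional hull} of $K$ (see \cite{MP}) consists of the points that
cannot be separated from $K$:
\[
\fco(K)=\{x\in V:f(x)\leq\max\nolimits_Kf\text{ for every
$C$-antichain-convex }f\}.
\]
It is closed and $C$-antichain-convex, so that $\caco(K)\subseteq\fco(K)$.

Lemma \ref{CON} provides two ways of building continua. Its second part uses the
boundary bumping theorem \cite[Theorem 5.6]{Nad}: if $E$ is a nonempty proper
closed subset of a continuum $X$, then each component of $E$ meets
$\cl(X\setminus E)$.

\begin{lemma}
\label{CON}Let $C$ be a proper cone.

\begin{enumerate}
\item Let $A$ be nonempty and compact and let $p$ be a linear functional such
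that $p(A)$ is an interval. Then
\[
A^p={\textstyle\bigcup}\{[u,w]:u,w\in A\text{ and }p(u)=p(w)\}
\]
is a continuum containing $A$.

\item Let $K$ be a continuum and let $y_0,y_1\in K_k$ satisfy
$y_1\in y_0+\cl(C)$. Then $y_0$ and $y_1$ belong to a continuum included in
$K_{k+1}\cap(y_0+\cl(C))$. The same holds with $-C$ in place of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The set $A^p$ is compact and each set $A^p\cap\{p=s\}$ is connected. Hence
$p$ would map a partition of $A^p$ into two nonempty compact sets onto a
partition of the interval $p(A)$ into two nonempty compact sets.

2. Put $E=K_k\cap(y_0+\cl(C))$ and let $A$ be the component of $E$ containing
$y_1$. If $y_0\in A$ we take $A$ itself. Otherwise $E\neq K_k$, and some
$w\in A$ is the limit of points $w_j\in K_k\setminus E$. As
$w-y_0\in\cl(C)\setminus\{0\}$, for large $j$ the vector $w_j-y_0$ is not in
$-\cl(C)$, and so it is spacelike. By (\ref{STEP}) the closed set $K_{k+1}$
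contains $[y_0,w_j]$ for large $j$, and therefore it contains $[y_0,w]$. We take
$A\cup[y_0,w]$. Finally, the sets $K_k$ do not change when $C$ is replaced by
$-C$.
\end{proof}

\section{\label{EXI}Existence of separating functions}

\subsection{Preliminary definitions}

In Sect.~\ref{EXI} the cone $C$ is proper with $\cl(C)=L$, the set $K$ is a
continuum and $\Delta=\diam(K)$. Put
\[
q(v)=|v'|^2-v_n^2,\qquad\sigma(v)=|v'|-v_n,\qquad\rho(v)=\max\{\sigma(v),0\}.
\]
A vector $v$ is spacelike iff $q(v)>0$, and so $q$ is $C$-antichain-convex. The
functions $\sigma$ and $\rho$ are sublinear and $\rho$ vanishes on $L$.
Factorizing $q$ we see that
\begin{equation}
\rho(v)\leq\sqrt2\,|v|\quad\text{and}\quad q(v)\leq2|v|\,\rho(\pm v).\label{RHO}
\end{equation}
Put $\delta(x)=d(x,\co(K))$ and
\[
h^\pm(x,y)=2\Delta\,\rho(\pm(y-x))+\rho(\pm(y-x))^2+\delta(x)^2.
\]
The functions $h^+$ and $h^-$ are nonnegative and jointly convex. They satisfy
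\begin{align}
h^\pm(x,y\pm c)&\leq h^\pm(x,y)&&\text{for all }c\in L,\label{H1}\\
q(y-x)&\leq h^\pm(x,y)&&\text{for all }y\in\co(K).\label{H2}
\end{align}
Indeed, (\ref{H1}) follows from the sublinearity of $\rho$, while (\ref{H2})
follows from (\ref{RHO}), from $|y-x|\leq\Delta+\delta(x)$ and from
$2\delta\rho\leq\rho^2+\delta^2$.

A pair $(x,r)\in V\times\R$ is $k$\textbf{-admissible} iff there are a continuum
$\Gamma\subseteq K_k$ and points $y^+,y^-\in\Gamma$ such that
\begin{equation}
h^+(x,y^+)\leq r,\quad h^-(x,y^-)\leq r\quad\text{and}\quad q(y-x)\leq r
\text{ for all }y\in\Gamma.\label{ADM}
\end{equation}
We define
\[
F_k(x)=\inf\{r:(x,r)\text{ is $k$-admissible}\}.
\]
This is a minimax value of mountain pass type. One travels inside $K_k$ from a
point that is nearly dominated by $x$ to a point that nearly dominates $x$, and
$q$ measures the detour made around $x$. Clearly $F_0\geq F_1\geq\ldots\geq0$.
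Each $F_k$ is an infimum of continuous functions, one for each triple
$(\Gamma,y^+,y^-)$, and hence it is upper semicontinuous.

\subsection{Main result}

Lemma \ref{BOUNDS} compares $F_k$ with distance functions. Lemma \ref{KEY}, on
which all the positive results of the paper depend, is a convexity inequality at
the cost of three rounds of mixing. Theorem \ref{SEPF} follows by letting $k$
tend to infinity.

\begin{lemma}
\label{BOUNDS}For all $x\in V$ and $k\geq0$,
\[
\tfrac13\,d(x,K_k)^2\leq F_k(x)\leq3\,d(x,K)\,(\Delta+d(x,K)).
\]
\end{lemma}

\begin{proof}
Let $y$ be a point of $K$ nearest to $x$ and put $t=|y-x|$. By (\ref{RHO}) we
have $h^\pm(x,y)\leq2\sqrt2\Delta t+3t^2$. In view of (\ref{H2}), the choice
$\Gamma=\{y\}$ gives the upper bound.

Now suppose (\ref{ADM}) holds. Then $\rho(\pm(y^\pm-x))\leq\sqrt r$, so
$(y^+-x)_n\geq-\sqrt r$ and $(y^--x)_n\leq\sqrt r$. As $\Gamma$ is connected,
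some $y\in\Gamma$ satisfies $|(y-x)_n|\leq\sqrt r$. For that point
$|y-x|^2=q(y-x)+2(y-x)_n^2\leq3r$, and the lower bound follows.
\end{proof}

\begin{lemma}
\label{KEY}Suppose $x_1-x_0$ is spacelike and $\theta\in[0,1]$. Then
\[
F_{k+3}((1-\theta)x_0+\theta x_1)\leq(1-\theta)F_k(x_0)+\theta F_k(x_1).
\]
\end{lemma}

\begin{proof}
For $i=0,1$ let $(x_i,r_i)$ be $k$-admissible, with data
$(\Gamma_i,y_i^+,y_i^-)$. For $t\in[0,1]$ put $x_t=(1-t)x_0+tx_1$ and
$r_t=(1-t)r_0+tr_1$. It suffices to prove that $(x_\theta,r_\theta)$ is
$(k+3)$-admissible.

\smallskip\noindent\textit{Step 1.} We modify the data so that (\ref{ADM}) is
preserved and
\begin{equation}
\Gamma_0\cup\Gamma_1\cup[y_0^+,y_1^+]\cup[y_0^-,y_1^-]\subseteq
K_{k+1}.\label{LOOP}
\end{equation}
If $y_1^+-y_0^+$ is spacelike, then $[y_0^+,y_1^+]\subseteq K_{k+1}$ by
(\ref{STEP}). If not, suppose $y_1^+\in y_0^++L$, the other case being
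symmetric. By part 2 of Lemma \ref{CON} there is a continuum in
$K_{k+1}\cap(y_0^++L)$ containing $y_0^+$ and $y_1^+$. By (\ref{H2}) and
(\ref{H1}), each of its points $y$ satisfies
\[
q(y-x_0)\leq h^+(x_0,y)\leq h^+(x_0,y_0^+)\leq r_0.
\]
So we may add this continuum to $\Gamma_0$ and replace $y_0^+$ by $y_1^+$, after
which $[y_0^+,y_1^+]$ is a single point of $K_k$. We treat $y_0^-$ and $y_1^-$
in the same way, using $-L$ and $h^-$.

\smallskip\noindent\textit{Step 2.} Put $y_t^\pm=(1-t)y_0^\pm+ty_1^\pm$ and
\[
A_t=\{y\in K_{k+1}:q(y-x_t)\leq r_t\}.
\]
The joint convexity of $h^\pm$ gives
\begin{equation}
h^\pm(x_t,y_t^\pm)\leq r_t.\label{ENDS}
\end{equation}
Hence $y_t^\pm\in A_t$ by (\ref{H2}) and (\ref{LOOP}). Also
$\Gamma_0\subseteq A_0$ and $\Gamma_1\subseteq A_1$. With $e=x_1-x_0$, define
$p(v)=v_n-e_n\langle e',v'\rangle/|e'|^2$. Then $p(e)=0$, and $p$ is positive
because $|e_n|<|e'|$. Let $I_t$ be the closed interval whose endpoints are
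$p(y_t^-)$ and $p(y_t^+)$, in either order, and put
\[
A=\{y\in K_{k+2}:q(y-x_\theta)\leq r_\theta\text{ and }p(y)\in I_\theta\}.
\]
We claim that $p(A)=I_\theta$. Fix $s\in I_\theta$. There exist
$a\in[0,\theta]$ and $u\in A_a$ with $p(u)=s$, as the following two cases show.

\begin{itemize}
\item If $s\in I_0$, take $a=0$. The point $u$ exists because $\Gamma_0$ is
connected and contains $y_0^+$ and $y_0^-$.

\item If $s\notin I_0$, the product $(p(y_t^+)-s)(p(y_t^-)-s)$ is positive at
$t=0$ and nonpositive at $t=\theta$. It vanishes at some $a\in[0,\theta]$, and
one of $y_a^+$ and $y_a^-$ serves as $u$.
\end{itemize}

\noindent Symmetrically, there exist $b\in[\theta,1]$ and $w\in A_b$ with
$p(w)=s$. Choose $\lambda\in[0,1]$ with $\theta=(1-\lambda)a+\lambda b$ and put
$y=(1-\lambda)u+\lambda w$. Then $p(y)=s$, and $y\in K_{k+2}$ by (\ref{STEP})
because $w-u\in\ker p$. Moreover
\[
y-x_\theta=(1-\lambda)(u-x_a)+\lambda(w-x_b),
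\]
and the vectors $u-x_a$ and $w-x_b$ differ by an element of $\ker p$. So $q$ is
convex on the segment joining them, and
$q(y-x_\theta)\leq(1-\lambda)r_a+\lambda r_b=r_\theta$. Thus $y\in A$ and the
claim holds.

\smallskip\noindent\textit{Step 3.} By part 1 of Lemma \ref{CON}, $\Gamma=A^p$
is a continuum. It contains $y_\theta^+$ and $y_\theta^-$, and it lies in
$K_{k+3}$ by (\ref{STEP}). Since $q$ is convex in the directions of $\ker p$, we
have $q(y-x_\theta)\leq r_\theta$ for all $y\in\Gamma$. Together with
(\ref{ENDS}), this shows that $(x_\theta,r_\theta)$ is $(k+3)$-admissible.
\end{proof}

\begin{theorem}
\label{SEPF}Let $C$ be a proper cone with $\cl(C)=L$ and let $K$ be a continuum
of diameter $\Delta$.

\begin{enumerate}
\item There is a $C$-antichain-convex function $f$ such that, for all $x\in V$,
\[
d(x,\caco(K))^2\leq f(x)\leq9\,d(x,K)\,(\Delta+d(x,K)).
\]

\item The zero set of $f$ is $\caco(K)$, and $\fco(K)=\caco(K)$.
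\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $f=3\lim_kF_k$. The bounds follow from Lemma \ref{BOUNDS}, since
$K_k\subseteq\caco(K)$. By Lemma \ref{KEY} the function $f$ is convex on
spacelike lines, and part 1 of Lemma \ref{FUN} applies.

2. As $f$ is nonnegative and vanishes on $K$, the lower bound gives
$\fco(K)\subseteq\{f=0\}\subseteq\caco(K)$. The inclusion
$\caco(K)\subseteq\fco(K)$ always holds.
\end{proof}

\subsection{On the stability and the approximation of hulls}

Part 1 of Theorem \ref{QUANT} says that hulls of continua are stable. Part 2
says that a bounded number of rounds of mixing produces the hull up to any
prescribed error. It serves as a substitute for Carath\'eodory's theorem, since
in general no finite number of rounds is exact (see Remark \ref{INFINITE}).

\begin{theorem}
\label{QUANT}Let $C$ be a proper cone with $\cl(C)=L$, and let $K$ and $K'$ be
continua of diameter at most $\Delta$.

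\begin{enumerate}
\item If $d_H(K,K')\leq\varepsilon$ then
$d_H(\caco(K),\caco(K'))\leq3\sqrt{\varepsilon(\Delta+\varepsilon)}$.

\item There is a constant $c_n$, depending only on $n$, such that
\[
d(x,K^{(k)})\leq c_n\,\Delta\,k^{-1/12}\quad\text{for all }x\in\caco(K)
\text{ and }k\geq1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $f$ be the function that Theorem \ref{SEPF} associates with $K$. The set
$\{f\leq9\varepsilon(\Delta+\varepsilon)\}$ is closed and $C$-antichain-convex
and contains $K'$. So it contains $\caco(K')$. Apply the lower bound on $f$, and
then exchange $K$ and $K'$.

2. We may assume that $K$ is not a point and, after a translation and a
dilation, that $0\in K$ and $\diam(K)=\Delta=1$. Then $\caco(K)$ lies in the
closed unit ball $B$. It suffices to treat $k=3m$ with $m\geq1$. The constants
$\gamma_1,\gamma_2$ below depend only on $n$. Put
\[
G=\frac1m\sum_{j=0}^{m-1}F_{3j}.
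\]
Then $F_{3m}\leq G\leq F_0$. Averaging the inequality of Lemma \ref{KEY} over
$j$, we get
\[
G(x+v)+G(x-v)-2G(x)\geq-2F_0(x)/m\geq-36/m
\]
whenever $v$ is spacelike and $|x|\leq2$. Put $\varepsilon=m^{-1/6}$ and let
$G_\varepsilon$ be the convolution of $G$ with a standard mollifier supported in
$\varepsilon B$. The same lower bound $-36/m$ holds for the second differences
of $G_\varepsilon$ at points $x\in B$. As $0\leq G\leq36$ on $3B$, the fourth
derivatives of $G_\varepsilon$ in unit directions are bounded by
$\gamma_1\varepsilon^{-4}$ on $2B$. Take $v=\ell e$, where $e$ is a spacelike
unit vector and $\ell^2=\varepsilon^5$. Taylor's formula gives, for $x\in B$,
\[
D^2G_\varepsilon(x)[e,e]\geq-\frac{36}{m\ell^2}
-\frac{\gamma_1\ell^2}{\varepsilon^4}=-\gamma_2\,\varepsilon.
\]
By continuity this also holds for limits of spacelike unit vectors. So
$g=G_\varepsilon+\gamma_2\varepsilon|\cdot|^2$ is convex on each segment of $B$
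with incomparable endpoints. By Lemma \ref{BOUNDS} we have $G\leq6\varepsilon$
on $K+\varepsilon B$, and hence $g\leq(6+\gamma_2)\varepsilon$ on $K$. This
bound passes to $\caco(K)$.

Let $x\in\caco(K)$. Since $G_\varepsilon(x)$ is an average of $G$ over
$x+\varepsilon B$, some $z$ in that ball satisfies
$G(z)\leq(6+\gamma_2)\varepsilon$. Lemma \ref{BOUNDS} then yields
\[
d(x,K^{(3m)})\leq\varepsilon+d(z,K_{3m})\leq\varepsilon
+\sqrt{3(6+\gamma_2)\varepsilon},
\]
and $\varepsilon\leq\sqrt\varepsilon=m^{-1/12}$.
\end{proof}

\begin{remark}
The exponent $1/2$ in part 1 is optimal for $n\geq3$. In $\R^3$ put
$w_\pm=(\cos\alpha,\pm\sin\alpha,1)$ with $\alpha>0$ small. The continuum
$K=[-w_-,0]\cup[0,w_+]$ is $C$-antichain-convex. Lowering the last coordinate of
$w_+$ and $w_-$ to $\cos\alpha-\alpha^2$ moves $K$ by $O(\alpha^2)$ and makes
its endpoints incomparable. Their midpoint $(0,\sin\alpha,0)$ is at distance at
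least $\sin\alpha/\sqrt2$ from $K$. No optimality is claimed for the exponent
$1/12$.
\end{remark}

\section{\label{NON}On non-ellipsoidal cones}

Lemma \ref{TRIPLE} finds a cyclic asymmetry on the boundary of any
non-ellipsoidal cone. Theorem \ref{BAD} uses it to make an arbitrarily small
perturbation of a set grow geometrically under mixing. Identity (\ref{CEVA})
below is Ceva's condition for a circumscribed triangle. That it singles out
conics among ovals is a classical idea, which underlies Segre's theorem
\cite{Seg}. We give a full proof because our cones have any dimension and need
be neither smooth nor strictly convex. In this section indices are read modulo
$3$.

\begin{lemma}
\label{TRIPLE}Let $C$ be a proper cone that is not ellipsoidal. Then there are
nonzero $a_1,a_2,a_3\in\bd(C)$ and $R>1$ such that
\begin{equation}
Ra_i+a_{i+1}-a_{i+2}\in\inte(C)\quad\text{for }i=1,2,3.\label{CYC}
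\end{equation}
\end{lemma}

\begin{proof}
Necessarily $n\geq3$. Let $S$ be the set of points of $\bd(C)$ at which $\cl(C)$
has a unique supporting hyperplane, and note that $0\notin S$. For $a\in S$
choose a nonzero functional $p_a$ with $p_a\geq0$ on $C$ and $p_a(a)=0$. It is
unique up to a positive factor. The set $S$ is dense in $\bd(C)$, and $\cl(C)$
is the intersection of the half-spaces $\{p_a\geq0\}$ with $a\in S$: see
\cite[Theorems 25.5 and 18.8]{Roc}.

\smallskip\noindent\textit{Step 1.} We show that $C$ would be ellipsoidal if
\begin{equation}
p_a(b)\,p_b(c)\,p_c(a)=p_a(c)\,p_b(a)\,p_c(b)\quad\text{for all }a,b,c\in
S.\label{CEVA}
\end{equation}
Pick $a_0\in S$, put $\Phi=\cl(C)\cap\ker p_{a_0}$ and pick $o$ in the relative
interior of $\Phi$. A supporting functional at $o$ vanishes on $\Phi$, and in
particular at $a_0$. So $o\in S$, and $p_a$ is a positive multiple of $p_o$ for
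each $a\in S\cap\Phi$. If $a\in S\setminus\Phi$ then $p_o(a)>0$. Also
$p_a(o)>0$, as otherwise $p_a$ would be a multiple of $p_o$. Rescale these
functionals $p_a$ so that $p_a(o)=p_o(a)$, which does not affect (\ref{CEVA}).
Taking $c=o$ in (\ref{CEVA}) we obtain
\begin{equation}
p_a(b)=p_b(a)\quad\text{for all }a,b\in S'=(S\setminus\Phi)\cup\{o\}.\label{SYM}
\end{equation}

Let $p$ be a positive functional. As $n\geq3$, there is a nonzero
$e\in\ker p\cap\ker p_o$. For $v\in\inte(C)$ the line $v+\R e$ meets $\cl(C)$ in
a compact segment with endpoints in $\bd(C)\setminus\Phi$. Since
$S\setminus\Phi$ is dense in $\bd(C)\setminus\Phi$, it follows that $\co(S')$ is
dense in $\cl(C)$. In particular $S'$ spans $V$.

If $\sum_j\lambda_jb_j=0$ with $b_j\in S'$, then by (\ref{SYM}) the functional
$\sum_j\lambda_jp_{b_j}$ vanishes on $S'$, and so on $V$. Hence there is a
bilinear form $Q$ with $Q(a,\cdot)=p_a$ for all $a\in S'$. It is symmetric by
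(\ref{SYM}), and it is nonnegative on $\cl(C)\times\cl(C)$ by density. It is
nondegenerate, because a vector annihilated by every $p_a$ lies in
$\cl(C)\cap-\cl(C)$. We now determine the sign of $Q(v,v)$ on $\cl(C)$.

\begin{itemize}
\item If $v\in\inte(C)$, the functional $Q(v,\cdot)$ is nonzero and nonnegative
on $C$. So $Q(v,v)>0$.

\item If $v\in\bd(C)\setminus\Phi$ then $Q(v,v)=0$, since this holds on
$S\setminus\Phi$.

\item If $v\in\Phi$ then $o-\varepsilon v\in\Phi$ for some $\varepsilon>0$. So
$0=Q(o,v)\geq\varepsilon Q(v,v)\geq0$.
\end{itemize}

\noindent Therefore $\inte(C)$ and $-\inte(C)$ are two distinct components of
$\{v:Q(v,v)>0\}$. That set is connected when $Q$ has two or more positive
squares. So $Q$ has signature $(1,n-1)$ and $C$ is ellipsoidal.

\smallskip\noindent\textit{Step 2.} By Step 1 the identity (\ref{CEVA}) fails
for some $a_1,a_2,a_3\in S$. Write $p_i=p_{a_i}$. After exchanging two of the
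points if necessary,
\[
{\textstyle\prod_i}\,p_i(a_{i+1})>{\textstyle\prod_i}\,p_i(a_{i+2})\geq0.
\]
So we can choose numbers $\kappa_i>p_i(a_{i+2})/p_i(a_{i+1})$ with
$\kappa_1\kappa_2\kappa_3=1$, and then numbers $t_i>0$ with
$t_{i+1}/t_{i+2}=\kappa_i$. Replacing each $a_i$ by $t_ia_i$ we obtain
\begin{equation}
p_i(a_{i+1}-a_{i+2})>0\quad\text{for }i=1,2,3.\label{POS}
\end{equation}
Suppose the line $a_{i+1}-a_{i+2}+\R a_i$ missed $\inte(C)$. Then some nonzero
functional would be nonnegative on $C$ and nonpositive on that line. It would
vanish at $a_i$ and so be a positive multiple of $p_i$, contrary to (\ref{POS}).
Hence the line meets $\inte(C)$. As $a_i\in\cl(C)$, the membership (\ref{CYC})
holds for all large $R$.
\end{proof}

\begin{theorem}
\label{BAD}Let $C$ be a proper cone that is not ellipsoidal. Then there are a
continuum $Y$ containing $0$ and a point $b\notin Y$ with the following
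properties.

\begin{enumerate}
\item The set $Y$ is $\inte(C)$-antichain-convex, and hence
$C$-antichain-convex.

\item Every $C$-antichain-convex set that contains $Y$ and a neighborhood of $0$
contains $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $a_i$ and $R$ from Lemma \ref{TRIPLE}. Move each $a_i$ slightly, so that it
becomes spacelike while (\ref{CYC}) remains true. Put $b_i=a_i+a_{i+1}-a_{i+2}$
and $N=(R-1)/2$. Then $b_i+b_{i-1}=2a_i$ is spacelike and
$b_i+N(b_i+b_{i-1})\in\inte(C)$. So there is $\mu>1$ such that, for each $i$,
\[
e_i=\mu b_i+b_{i-1}\text{ is spacelike}\quad\text{and}\quad
y_i=\mu b_i+Ne_i\in\inte(C).
\]
Since $\mu b_i=-b_{i-1}+e_i$ and $y_i=-b_{i-1}+(1+N)e_i$,
\begin{equation}
\mu b_i\text{ lies on the spacelike segment }[-b_{i-1},y_i].\label{GROW}
\end{equation}
Put $P=\co\{0,y_1,y_2,y_3\}$ and $Y=P\cup-P$. If $b_1$, $b_2$ and $b_3$ were all
in $Y$, two of them would lie in the same one of the cones $\cl(C)$ and
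$-\cl(C)$, and so would their sum. But that sum is one of the spacelike vectors
$2a_i$. We let $b$ be a point $b_i$ outside $Y$.

1. The sets $P$ and $-P$ are convex and contain $0$. If $x\in P\setminus\{0\}$
and $y\in-P\setminus\{0\}$, then $x-y\in\inte(C)$.

2. Let $Z$ be such a set and put $T=\{\pm b_1,\pm b_2,\pm b_3\}$. Suppose
$tT\subseteq Z$ with $0<t\leq1$. As $\pm ty_i\in Y$, it follows from
(\ref{GROW}) that $\mu tT\subseteq Z$. For large $m$ we have
$\mu^{-m}T\subseteq Z$, and $m$ repetitions of the argument give $T\subseteq Z$.
\end{proof}

\begin{remark}
For $C=\R^3_+$ the example can be checked by hand. Let $P$ be the convex hull of
$0$ and of the cyclic shifts of $(1,1,53)$, and let $T$ consist of the cyclic
shifts of $b=(1,-3,13)$ and of their negatives. Then $2b$ is the midpoint of the
incomparable points $(3,-13,-1)\in T$ and $(1,1,53)\in P$, and the argument
above applies with $\mu=2$.
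\end{remark}

\section{\label{SEP}Separation}

\subsection{Compact connected sets}

Theorem \ref{MAIN} combines the two preceding sections.

\begin{theorem}
\label{MAIN}Let $C$ be a proper cone in $\R^n$. The following statements are
equivalent.

\begin{enumerate}
\item The cone $C$ is ellipsoidal.

\item Every $C$-antichain-convex continuum is the zero set of a nonnegative
$C$-antichain-convex function.

\item Every $C$-antichain-convex continuum is the set of maximizers of a
continuous $C$-antichain-quasiconcave function on $\R^n$.

\item Any two disjoint $C$-antichain-convex continua are included in disjoint
open $C$-antichain-convex sets.

\item The map $K\mapsto\caco(K)$ is continuous on the set of continua, with
respect to the Hausdorff distance.

\item For each $\varepsilon>0$ there is $k$ such that
$d(x,K^{(k)})\leq\varepsilon\diam(K)$ for every continuum $K$ and every
$x\in\caco(K)$.
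\end{enumerate}
\end{theorem}

\begin{proof}
Suppose 1 holds. All the statements are invariant under linear automorphisms, so
we assume $\cl(C)=L$. A $C$-antichain-convex continuum $Y$ equals $\caco(Y)$,
and Theorem \ref{SEPF} provides a function $f_Y$ as in 2. As
$f_Y\geq d(\cdot,Y)^2$, the sets $\{f_Y<\varepsilon\}$ are arbitrarily small
open $C$-antichain-convex neighborhoods of $Y$, which proves 4. Statements 5 and
6 follow from Theorem \ref{QUANT}.

For any proper cone, 2 implies 3: change the sign of the function and use part 1
of Lemma \ref{FUN}.

Now suppose 1 fails and take $Y$ and $b$ from Theorem \ref{BAD}. Statement 4
fails for $Y$ and $\{b\}$. If $u$ were as in 3 for $Y$ and
$u(b)<\lambda<\max u$, then $\{u\geq\lambda\}$ would be a $C$-antichain-convex
neighborhood of $Y$ without $b$. So 3 fails, and 2 fails with it. For $\eta>0$
put $Y(\eta)=Y\cup\{|x|\leq\eta\}$. These continua converge to $Y=\caco(Y)$ as
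$\eta\rightarrow0$, while $b\in\aco(Y(\eta))$ for all $\eta$. So 5 fails.

Finally, for each fixed $k$, every limit as $\eta\rightarrow0$ of points of
$Y(\eta)^{(k)}$ lies in $Y$. This follows by induction on $k$, because a limit
of incomparable pairs has its difference outside $\inte(C)\cup-\inte(C)$ and $Y$
is $\inte(C)$-antichain-convex. Thus $d(b,Y(\eta)^{(k)})$ tends to $d(b,Y)>0$
for every $k$, and 6 fails.
\end{proof}

\begin{remark}
A weaker separation survives for every proper cone $C$. Such a cone lies in an
ellipsoidal cone $E$, and $C$-antichain-convex sets are $E$-antichain-convex.
For instance, take $E=\{x:\sum_ix_i\geq|x|\}$. Then each
$\R^n_+$-antichain-convex continuum is the zero set of a nonnegative function
that is convex in all directions $v$ with $\sum_{i<j}v_iv_j\leq0$.
\end{remark}

\subsection{\label{GCS}General compact sets}

In Sect.~\ref{GCS} we take $C=\inte(L)$. By Lemma \ref{FUN}, the functional hull
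is the same for all proper cones with closure $L$. With our choice,
$C=\{\sigma<0\}$, incomparability is a closed relation, and each point is
incomparable with itself.

A point $x$ is a \textbf{center} of a compact set $K$ iff it is a convex
combination of elements of $K$ that are all incomparable with $x$. The set of
centers of $K$ is $\cen(K)$. By Carath\'eodory's theorem $n+1$ elements suffice,
so that $\cen(K)$ is compact. Clearly $K^{(1)}\subseteq\cen(K)\subseteq\co(K)$.
Centers correspond to the degenerate Tartar configurations of \cite{Sze,MMM}.

Lemma \ref{KNOWN} contains two known principles, proved here for completeness.
Its second part is a case of the localization property in
\cite[Proposition 6.1]{Mat}. Lemma \ref{GAP} shows that one of the two
principles applies to every gap in a set.

\begin{lemma}
\label{KNOWN}Let $K$ be nonempty and compact.

\begin{enumerate}
\item Then $\cen(K)\subseteq\fco(K)$.

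\item Suppose $K=A^-\cup A^+$, where $A^-\subseteq z-C$ and $A^+\subseteq z+C$
are nonempty and compact. Then $\fco(K)=\fco(A^-)\cup\fco(A^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $x=\sum_j\lambda_jy_j$ be a convex combination of points $y_j\in K$
incomparable with $x$. If $f$ is smooth and $C$-antichain-convex then
$f(y_j)\geq f(x)+Df(x)(y_j-x)$, and so $\sum_j\lambda_jf(y_j)\geq f(x)$. By
mollification the last inequality holds for all $C$-antichain-convex $f$.

2. Only the inclusion $\subseteq$ needs proof. Assume $z=0$ and let
$x\in\fco(K)$. There is $\eta>0$ with $q\leq-\eta$ on $K$. Then $q(x)<0$, and by
symmetry we assume $x\in C$. Suppose $x\notin\fco(A^+)$, so that some
$C$-antichain-convex $f$ is nonpositive on $A^+$ and positive at $x$. Choose $R$
with $K\cup\{x\}\subseteq\{|v|\leq R\}$, and $N>0$ with $f<N\eta$ on
$\{|v|\leq3R\}$. On $\{|v|<3R\}$ define
\[
g=\max\{f,N(q+\eta)\}\text{ in }C,\qquad g=N(q+\eta)\text{ outside }C.
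\]
Since $q=0$ on $\bd(C)$, the second formula holds near each point of $\bd(C)$ in
that ball. So $g$ is continuous and convex on spacelike segments. As $g\leq0$ on
$K$ and $g(x)>0$, part 2 of Lemma \ref{FUN} contradicts $x\in\fco(K)$.
\end{proof}

\begin{lemma}
\label{GAP}Let $A^-$ and $A^+$ be nonempty compact sets with
$A^+-A^-\subseteq C$. Then at least one of the following holds.

\begin{enumerate}
\item There is $z$ such that $A^-\subseteq z-C$ and $A^+\subseteq z+C$.

\item Some center of $A^-\cup A^+$ is incomparable with a point of $A^-$ and
with a point of $A^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\alpha(x)=\max_{y\in A^-}\sigma(x-y)\quad\text{and}\quad
\beta(x)=\max_{y\in A^+}\sigma(y-x),
\]
and let $M^-(x)$ and $M^+(x)$ be the respective sets of maximizers. Suppose 1
fails, which means that $\max\{\alpha,\beta\}\geq0$ everywhere.

Let $(a,b)\in\co(A^-)\times\co(A^+)$. The convexity of $C$ gives $b-a\in C$,
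$\beta(a)<0$ and $\alpha(b)<0$. Hence $\alpha(a)\geq0$ and $\beta(b)\geq0$. As
$\sigma$ is sublinear and negative on $C$, the continuous function
$\alpha-\beta$ decreases strictly along the segment from $a$ to $b$. So it has a
unique zero $x(a,b)$ on that segment, and this zero depends continuously on
$(a,b)$. The correspondence
\[
(a,b)\mapsto\co(M^-(x(a,b)))\times\co(M^+(x(a,b)))
\]
maps $\co(A^-)\times\co(A^+)$ into itself, has a closed graph and has nonempty
convex values. By Kakutani's theorem it has a fixed point $(a,b)$. The point
$x=x(a,b)$ satisfies
\[
x\in\co(M^-(x)\cup M^+(x))\quad\text{and}\quad\alpha(x)=\beta(x)\geq0.
\]
Let $y\in M^-(x)$. Then $x-y\notin C$, because $\sigma(x-y)\geq0$. Also
$y-x\notin C$, because otherwise $A^+-x\subseteq C$ and $\beta(x)<0$. So each
point of $M^-(x)$ is incomparable with $x$. By symmetry the same is true of
$M^+(x)$, and 2 holds.
\end{proof}

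\begin{theorem}
\label{COMPACT}Let $C=\inte(L)$ and let $K$ be a nonempty compact set.

\begin{enumerate}
\item Then $\fco(K)=\caco(\cen(K))$.

\item For all $x\in\fco(K)$ and $k\geq1$,
\[
d(x,\cen(K)^{(k+2)})\leq c_n\diam(K)\,k^{-1/12}.
\]

\item The equality $\fco(K)=K$ holds if and only if $\cen(K)=K$.
\end{enumerate}
\end{theorem}

\begin{proof}
1 and 2. As $\fco(K)$ is closed and $C$-antichain-convex, part 1 of Lemma
\ref{KNOWN} gives $\caco(\cen(K))\subseteq\fco(K)$. The converse inclusion
follows from part 2, which we now prove.

Fix $x\in\fco(K)$ and consider the family of nonempty compact sets
$M\subseteq K$ with $x\in\fco(M)$. The intersection of a chain in this family
belongs to the family. Indeed, if $f$ is $C$-antichain-convex and the open set
$\{f<f(x)\}$ contains the intersection, then it contains a member of the chain,
which is impossible. By Zorn's lemma the family has a minimal element $M$.

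Put $A=\cen(M)^{(1)}$ and $p(v)=v_n$. The set $A$ is compact and
$M\subseteq A\subseteq\co(M)$. We claim that $p(A)$ is an interval. If not, pick
$s\notin p(A)$ between $\min p(A)$ and $\max p(A)$. The sets
$A^\pm=\{y\in M:\pm(p(y)-s)>0\}$ are nonempty and compact, and they partition
$M$. No point of $A^-$ is incomparable with a point of $A^+$, since the segment
joining them would lie in $A$ and meet $\{p=s\}$. So $A^+-A^-\subseteq C$, and
Lemma \ref{GAP} applies.

\begin{itemize}
\item In its first alternative, part 2 of Lemma \ref{KNOWN} gives
$x\in\fco(A^-)$ or $x\in\fco(A^+)$. This contradicts the minimality of $M$.

\item In its second alternative, $A$ contains two segments that join one center
of $M$ to $A^-$ and to $A^+$. One of them meets $\{p=s\}$, which contradicts the
choice of $s$.
\end{itemize}

\noindent This proves the claim. By part 1 of Lemma \ref{CON}, $\Gamma=A^p$ is a
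continuum, and $M\subseteq\Gamma\subseteq\cen(K)^{(2)}\subseteq\co(K)$. Theorem
\ref{SEPF} gives $x\in\fco(\Gamma)=\caco(\Gamma)$. Since
$\Gamma^{(k)}\subseteq\cen(K)^{(k+2)}$, the estimate follows from part 2 of
Theorem \ref{QUANT}.

3. If $\cen(K)=K$ then $K^{(1)}=K$, and part 1 gives $\fco(K)=K$. The converse
follows from $K\subseteq\cen(K)\subseteq\fco(K)$.
\end{proof}

\begin{remark}
For $n\geq3$ centers cannot be omitted from Theorem \ref{COMPACT}, and
connectedness cannot be omitted from Theorem \ref{SEPF}. In $\R^3$ let $Y$ be
the union of the segments $[(-1,0,-1),(1,0,-1)]$ and $[(0,-1,1),(0,1,1)]$. Each
point of the second segment exceeds each point of the first by an element of
$C$, so $Y$ is $C$-antichain-convex. The origin is not in $Y$, but it is the
mean of the four endpoints and is incomparable with each of them.
\end{remark}

\section{\label{MIN}Minimizers and wells}

\subsection{On the minimizers of a convexified function}

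The \textbf{$C$-antichain-convexification} of a function $W:V\rightarrow\R$ that
is bounded below is the pointwise supremum $W^C$ of all $C$-antichain-convex
functions $f\leq W$. The invariance of a solution set under ordinary
convexification is a theme of \cite{CQ2}. Theorem \ref{INV} gives a necessary
and sufficient condition for invariance under the present operation.

\begin{theorem}
\label{INV}Let $C=\inte(L)$. Let $W:V\rightarrow\R$ be continuous with
$\liminf_{|x|\rightarrow\infty}W(x)/|x|>0$, and put $K=\arg\min W$.

\begin{enumerate}
\item Then $\arg\min W^C=\caco(\cen(K))$.

\item The equality $\arg\min W^C=K$ holds if and only if $\cen(K)=K$. When $K$
is connected, it holds if and only if $K$ is $C$-antichain-convex.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems \ref{SEPF} and \ref{COMPACT}, both parts follow from the equality
$\arg\min W^C=\fco(K)$. To prove it, assume $\min W=0$. Then $W^C\geq0$, and
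$W^C=0$ on $\fco(K)$. Let $x\notin\fco(K)$. By part 2 of Lemma \ref{FUN} there
is a $C$-antichain-convex $f$ of at most linear growth with $f\leq0$ on $K$ and
$f(x)>0$. The closed set $\{f\geq f(x)/2\}$ misses $K$, so on that set
$W(v)/(1+|v|)$ has a positive lower bound. Hence $\varepsilon(f-f(x)/2)\leq W$
on $V$ for some $\varepsilon>0$, and $W^C(x)>0$.
\end{proof}

\subsection{On planar linear elasticity}

Let $V$ be the space of symmetric $2\times2$ matrices, called strains, with the
Frobenius norm. Two strains are \textbf{compatible} iff their difference has the
form $a\otimes b+b\otimes a$, or equivalently iff their difference has
nonpositive determinant. In the orthonormal coordinates
\[
E\mapsto\tfrac1{\sqrt2}\,(E_{11}-E_{22},\,2E_{12},\,E_{11}+E_{22})
\]
the cone $C$ of positive definite matrices is $\inte(L)$, and $q=-2\det$. So
compatible means incomparable. In the terminology of elasticity (see, e.g.,
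\cite{BKS,CM2}), the $C$-antichain-convex functions are the symmetric rank-one
convex ones, $\aco(K)$ is the \textbf{symmetric lamination convex hull}
$K^{\mathrm{slc}}$, and $\fco(K)$ is the \textbf{symmetric rank-one convex hull}
$K^{\mathrm{src}}$.

\begin{corollary}
\label{ELAST}Let $K$ be a nonempty compact set of planar strains. Let $Z$ be the
set of strains $E$ that are convex combinations of at most four elements of $K$,
each compatible with $E$.

\begin{enumerate}
\item Then $K^{\mathrm{src}}=\cl(Z^{\mathrm{slc}})$.

\item If $K$ is connected, or if any two elements of $K$ are linked by a finite
sequence of compatible pairs in $K$, then
$K^{\mathrm{src}}=\cl(K^{\mathrm{slc}})$.

\item For all $k\geq1$ we have
$d_H(K^{\mathrm{src}},Z^{(k+2)})\leq c_3\diam(K)\,k^{-1/12}$.
\end{enumerate}
\end{corollary}

\begin{proof}
As $Z=\cen(K)$, parts 1 and 3 follow from Theorem \ref{COMPACT}. Under either
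assumption of part 2 the set $K^{(1)}$ is a continuum. It has the same two hulls
as $K$, and Theorem \ref{SEPF} applies to it.
\end{proof}

\begin{remark}
\label{INFINITE}The closure in part 2 is needed already for four wells. To see
this, we place Tartar's square \cite{Tar} on the surface $\det=-1$. For $r>s$
put
\[
E(r,s)=\frac1{r-s}\begin{pmatrix}2&r+s\\ r+s&2rs\end{pmatrix}.
\]
Then $\det E(r,s)=-1$ and
\[
\det(E(r,s)-E(\tilde r,\tilde s))
=-\frac{4(r-\tilde r)(s-\tilde s)}{(r-s)(\tilde r-\tilde s)}.
\]
When one parameter is fixed, $E$ moves monotonically along a line of rank-one
direction. Let $K$ consist of $E(13,1)$, $E(11,-3)$, $E(7,-1)$ and $E(9,3)$.
These wells are linked by compatible pairs. Each of the four strains
$E(10\pm1,\pm1)$ lies strictly inside a rank-one segment that joins another of
the four to a well. Looking at the one where a symmetric rank-one convex
function is largest, we see that all four belong to $K^{\mathrm{src}}$. On the
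other hand, $\det$ is concave between compatible strains, and no two wells
differ by a singular matrix. So $K\cup\{\det>-1\}$ is $C$-antichain-convex, and
none of the four strains belongs to $K^{\mathrm{slc}}$.
\end{remark}

\end{document}
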